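# Shadow estimation of the powers of a quantum state at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual distillation and virtual cooling call for many expectation values $\mathrm{tr}(O\rho^t)$. The hybrid shadow of Zhou and Liu predicts them from one data set, with about the variance of one ordinary classical shadow per $t$ copies. We improve this result in two ways. First, for any shadow ensemble, we replace the sign of the swap test by a weight obtained from Schur sampling. The estimator stays unbiased and its variance decays as $\|\rho\|_\infty^{2t}$, so the cost of the normalized expectation value drops from exponential to quadratic in $t$. Second, by applying the weights on a small purifying register, we reduce the number of copies for observables with $\mathrm{tr}(O^2)\le B$ from $\mathcal O(tB/\epsilon^2)$ to $\mathcal O(t/\epsilon^2+\sqrt B/\epsilon)$. This holds for every $t\ge2$ and every mixed state, and it is optimal.

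---

Raising a density matrix to a power suppresses its small eigenvalues. For this reason the quantities
$$o_t=\mathrm{tr}(O\rho^t),\qquad P_t=\mathrm{tr}(\rho^t),$$
and their ratio underlie virtual cooling and purification-based error mitigation [1–3]. The generalized swap test [4] measures them one observable at a time. Zhou and Liu [5] combined it with classical shadows [6], so that the observables can be chosen after the experiment. A later variant removes the control qubit and has a variance bound of the same form [7].

Other work treats related settings. Protocols with fewer than $t$ replicas have costs that grow with the dimension [8–10]. For an observable known in advance, about $t/\epsilon^2$ copies are necessary and sufficient [11], and symmetrizing over more replicas is known to reduce the variance [2,12].

For linear functions with $\mathrm{tr}(O^2)\le B$, joint measurements lower the shadow cost $B/\epsilon^2$ to $\sqrt B/\epsilon$ for pure states [13] and to $(B/\epsilon^2)^{2/3}$ for mixed states [14,15], up to an additive $1/\epsilon^2$. Both rates are tight [16]. The principal-eigenstate shadows of Ref. [17] reach the pure-state rate only for nearly pure inputs. To our knowledge, the best published dimension-free cost for shadows of $\rho^t$ has remained linear in $B$.

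Here we construct unbiased shadows of $\rho^t$ whose noise decays together with the signal. We also show that every power $t\ge2$ of every mixed state admits the pure-state rate $\sqrt B/\epsilon$. Throughout, $\rho$ is an $n$-qubit state, $d=2^n$, and $O_0=O-\mathrm{tr}(O)\mathbb I/d$. The proofs are in the Appendix.

*The hybrid shadow and its two costs.*—An ordinary shadow draws $U$ from a tomographically complete ensemble $\mathcal E$, measures $U\rho U^\dagger$, and returns $\widehat\rho=\mathcal M^{-1}(U^\dagger|\mathbf b\rangle\langle\mathbf b|U)$. This matrix has unit trace and mean $\rho$. The shadow norm is defined by $\|O\|_{\rm shadow}^2=\max_\rho\mathbb E\,\mathrm{tr}(O\widehat\rho)^2$.

The hybrid shadow multiplies such a snapshot by the outcome $\pm1$ of a swap test on $t$ replicas. By Theorem 1 of Ref. [5], it is unbiased for $\rho^t$ and
$$\mathrm{Var}(\widehat{o_t})=\mathbb E\,\mathrm{tr}(O\widehat\rho)^2-o_t^2\le\|O_0\|_{\rm shadow}^2+\mathrm{tr}(O\rho)^2.\tag{1}$$
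This leaves two costs. The sign squares to one, so the noise stays constant while the signal $|o_t|\le P_t\|O\|_\infty$ decays exponentially in $t$. Also, for Clifford measurements the variance is of order $\mathrm{tr}(O^2)$, and averaging reduces it only in proportion to the number of copies.

*Weighted shadows for an arbitrary ensemble.*—To remove the first cost, take $k=2m$ replicas with $m\ge t$. For $i>m$, let $Y_i^{(t)}$ be the average of all $t$-cycles that involve replica $i$ and $t-1$ of the earlier replicas. We put $Y_i^{(1)}=\mathbb I$. Each $Y_i^{(t)}$ is Hermitian with norm at most one.

All these operators can be measured together. Let $C_i$ be the average of all $t$-cycles on the first $i$ replicas. Then $C_i=\frac tiY_i^{(t)}+\frac{i-t}iC_{i-1}$. Weak Schur sampling on the first $i$ replicas returns a Young diagram $\lambda^{(i)}$, on which $C_i$ equals the normalized character $\chi_t(\lambda^{(i)})$ of a $t$-cycle. The projectors of this measurement are central in the group algebra of $S_i$, so those for different $i$ commute. The measured value of $Y_i^{(t)}$ is therefore
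$$y_i^{(t)}=\frac{i\,\chi_t(\lambda^{(i)})-(i-t)\,\chi_t(\lambda^{(i-1)})}{t}.\tag{2}$$

> **Algorithm 1: Weighted shadow estimation**
>
> **Input:** $k=2m$ replicas of $\rho$.
>
> 1. Measure $\lambda^{(m)},\dots,\lambda^{(2m)}$ projectively.
> 2. For $i=m+1,\dots,2m$, take an ordinary snapshot $\widehat\rho_i$ of replica $i$, with independent unitaries from $\mathcal E$.
> 3. For any $t\le m$, output $\widehat{\rho^t}=\frac1m\sum_{i=m+1}^{2m}y_i^{(t)}\,\widehat\rho_i$.

The experiment depends on neither $O$ nor $t$. Step 1 needs $\mathrm{poly}(k,n)$ gates by generalized phase estimation [18].

To state the variance, choose any number $\mu$ with $\|\rho\|_\infty\le\mu\le1$ and set
$$\tau=t+t^2(\mu^{-2}-1).\tag{3}$$
The parameter $\mu$ enters only the analysis. Note that $\max\{t,\mu^{-2}\}\le\tau\le t^2/\mu^2$.

**Theorem 1.** *The output of Algorithm 1 satisfies $\mathbb E\,\widehat{\rho^t}=\rho^t$. If $k\ge2\tau$, then for every observable $O$ the estimator $\widehat{o_t}=\mathrm{tr}(O\widehat{\rho^t})$ obeys*
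$$\mathrm{Var}(\widehat{o_t})\le\frac{2e\,\mu^{2t}}k\left[\mu^{-2}\|O_0\|_{\rm shadow}^2+\tau\|O\|_\infty^2\right].\tag{4}$$

For example, take random Pauli measurements and a Pauli observable of weight $w$. From $k$ copies, the hybrid shadow has variance $t(3^w-o_t^2)/k$. Equation (4) gives at most $2e\|\rho\|_\infty^{2t-2}(3^w+t^2)/k$, which is exponentially smaller in $t$ for any fixed mixed state.

*Weighted shadows on a purifying register.*—We turn to the second cost. If a pure state $\psi$ on $AA'$ has marginals $\rho$ and $\sigma$, then
$$\rho^t=\mathrm{tr}_{A'}\left[(\mathbb I\otimes\sigma^{t-1})\,\psi\right].$$
One could therefore estimate $\psi$ at the pure-state rate and multiply by an estimate of $\sigma^{t-1}$. This works if the latter has bounded Hilbert–Schmidt norm. For an average of order $k$ snapshots, that requires $(\dim A')^2=\mathcal O(k)$.

A true purification is in general far too large. We use instead the quasi-purification of Pelecanos, Spilecki, Tang and Wright [15], which builds on Ref. [19]. It measures the Young diagram $\lambda$ of all $k$ replicas and attaches to each a register $A'$ whose dimension $r$ is the number of rows of $\lambda$. Its output lies in the symmetric subspace, although it need not be a mixture of product states. Typically $r=\mathcal O(\sqrt k)$, which is just small enough.

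We also use the pure-state measurement of Refs. [13,20], written in Gaussian form. On the symmetric subspace of $m$ copies of $\mathbb C^h$, it has the POVM and estimator
$$\frac1{m!}\,(xx^\dagger)^{\otimes m}\,\gamma(dx),\qquad\widehat\psi=\frac{xx^\dagger-\mathbb I}m,\tag{5}$$
where $\gamma$ is the standard complex Gaussian measure on $\mathbb C^h$.

> **Algorithm 2: Purified shadow estimation**
>
> **Input:** $k=3m$ replicas of $\rho$.
>
> 1. Quasi-purify all the replicas (Appendix B1).
> 2. Measure $\lambda^{(m)},\dots,\lambda^{(2m)}$ on the $A$ registers of the first $2m$ replicas.
> 3. For $i=m+1,\dots,2m$, apply the one-copy case of Eq. (5) to $A'_i$, obtaining $\widehat\sigma_i$.
> 4. Apply Eq. (5) jointly to the $AA'$ registers of the last $m$ replicas, obtaining $\widehat\psi$.
> 5. For any $2\le t\le m$, put $\widehat G=\frac1m\sum_{i=m+1}^{2m}y_i^{(t-1)}\widehat\sigma_i$ and output $\widehat{\rho^t}=\mathrm{tr}_{A'}[(\mathbb I\otimes\widehat G)\widehat\psi]$.

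**Theorem 2.** *For every state $\rho$ and $2\le t\le m$, the output of Algorithm 2 satisfies $\mathbb E\,\widehat{\rho^t}=\rho^t$. If $k\ge3\tau$, then for every observable $O$,*
$$\mathrm{Var}(\widehat{o_t})\le\mu^{2t}\left[\frac{9\tau+150\mu^{-4}}k\,\|O\|_\infty^2+\frac{1400\,\mu^{-4}}{k^2}\,\mathrm{tr}(O^2)\right].\tag{6}$$

Already for $\mu=1$, the coefficient of $\mathrm{tr}(O^2)$ falls from order $t/k$ for the hybrid shadow to order $1/k^2$. The bound contains neither the dimension nor the rank. The next statement shows how close it is to the best possible.

**Proposition 1.** *Let $t\ge2$, $0<\mu\le1$ and $d\ge\max\{4,2/\mu\}$. Consider any measurement on $k\ge t$ replicas with a Hermitian output that is unbiased for $\rho^t$ on all states. Each of the inequalities*
$$\mathrm{Var}(\widehat{o_t})\ge\frac{\mu^{2t+1}\tau}{32k},\qquad\mathrm{Var}(\widehat{o_t})\ge\frac{\mu^{2t}\,\mathrm{tr}(O^2)}{k^2}\tag{7}$$
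*holds for some state with $\|\rho\|_\infty\le\mu$ and some $O$ with $\|O\|_\infty=1$. In the first, $O$ has rank one. In the second, $\mathrm{tr}(O^2)=d/2$.*

Thus both terms of Eq. (6) are optimal up to a constant times $\mu^{-4}$, uniformly in $t$ and $k$. The extra replicas are also needed for the full decay. With $k=t$, the proof gives variance at least $p^t-p^{2t}$ for an observable with $o_t=p^t$.

*Application for predicting many nonlinear observables.*—Consider $T$ observables of norm at most one, chosen independently of the data and revealed after the experiment. All estimates should have error at most $\epsilon\le1$ with probability $1-\delta$. Write $L=\log(2T/\delta)$.

**Proposition 2.** *Let $t\ge2$ and $B\ge1$, and suppose each observable has $\mathrm{tr}(O^2)\le B$. Algorithm 2 predicts all the values $o_t$ from*
$$\mathcal O\left[\left(\frac t{\epsilon^2}+\frac{\sqrt B}\epsilon\right)L\right]\tag{8}$$
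*copies. If only $k\ge3t$ replicas can be held at once, it suffices to add $B/(k\epsilon^2)$ inside the parentheses. For $T=1$, $\delta=1/3$, $\epsilon\le1/20$ and $d\ge2B/\epsilon^2$, every protocol that keeps only classical data needs $\Omega(t/\epsilon^2+\sqrt B/\epsilon)$ copies.*

The two lower bounds are known from Ref. [11] and Refs. [13,16], and we include short proofs for completeness. The matching upper bound for mixed states is new. Since $t=1$ costs $(B/\epsilon^2)^{2/3}$ in the worst case [16], shadows of $\rho^2$ are polynomially cheaper in $B$ than shadows of $\rho$ itself.

*Application in virtual distillation.*—The mitigated expectation value is $o_t/P_t$. Estimating it with Eq. (1) multiplies the cost by $P_t^{-2}$, which can be as large as $\|\rho\|_\infty^{-2t}$. The prefactor $\mu^{2t}$ in our theorems cancels this growth, without any assumption of a spectral gap.

**Proposition 3.** *Let $t\ge2$ and $\|\rho\|_\infty\ge p$. Using $2\lceil t^2/p^2\rceil$ replicas at a time, Algorithm 1 predicts all the ratios $o_t/P_t$ from*
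$$\mathcal O\left[\frac{t^2+\max_O\|O_0\|_{\rm shadow}^2}{p^2\epsilon^2}\,L\right]\tag{9}$$
*copies. If $\mathrm{tr}(O^2)\le B$, using Algorithm 2 for the numerators gives*
$$\mathcal O\left[\left(\frac{t^2+p^{-2}}{p^2\epsilon^2}+\frac{\sqrt B}{p^2\epsilon}\right)L\right].\tag{10}$$
*For fixed $p\le1/2$, Eq. (10) is optimal under the conditions of the lower bound in Proposition 2.*

| Target | Hybrid shadow [5] | Algorithm 1 | Algorithm 2 (optimal) |
|---|---|---|---|
| $o_t$, any state | $tB/\epsilon^2$ | $(t+B)/\epsilon^2$ | $t/\epsilon^2+\sqrt B/\epsilon$ |
| $o_t/P_t$, top eigenvalue $\ge1/2$ | $4^t\,tB/\epsilon^2$ | $(t^2+B)/\epsilon^2$ | $t^2/\epsilon^2+\sqrt B/\epsilon$ |

Table I. Sufficient numbers of copies at constant confidence, up to constants. The first two protocols use Clifford measurements, for which $\|O_0\|^2_{\rm shadow}\le3B$ [6].

*Concluding remarks.*—Character weights remove the exponential sampling overhead of the hybrid shadow for every ensemble, and a small purifying register gives the optimal dependence on $\mathrm{tr}(O^2)$. The price is coherence across $\mathcal O(\tau)$ replicas rather than $t$. Theorem 2 counts copies only, and we do not claim an efficient circuit for Eq. (5). The optimal powers of $\mu$ and the optimal dependence on $L$ remain open.

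---

# Appendix

Section A proves Theorem 1 and Sec. B proves Theorem 2. Section C gives the variance lower bounds, and Sec. D treats the two applications.

## A. Weighted shadows

### A1. Fluctuations of averaged cycles

For operators on $2m$ replicas, define the positive semidefinite form $\langle X,X'\rangle=\mathrm{tr}(\rho^{\otimes2m}X^\dagger X')$, with seminorm $\|\cdot\|_\rho$. For a single-copy operator $K$, not necessarily Hermitian, let $K_i$ denote its action on replica $i$ and put
$$X(K)=\frac1m\sum_{i=m+1}^{2m}K_iY_i^{(t)}.$$
Every $t$-cycle $c$ through $i$ satisfies $\mathrm{tr}(\rho^{\otimes2m}K_ic)=\mathrm{tr}(K\rho^t)$. Hence $\langle\mathbb I,X(K)\rangle=\mathrm{tr}(K\rho^t)$.

**Lemma 1.** *For $t\ge1$, $m\ge\tau$ and $m<i\le2m$,*
$$\left\|X(K)-\mathrm{tr}(K\rho^t)\mathbb I\right\|_\rho^2\le\frac{e\tau}m\,\mu^{2t}\|K\|_\infty^2,\qquad\|Y_i^{(t)}\|_\rho^2\le e\,\mu^{2t-2}.\tag{A1}$$

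The argument is an operator version of the classical Hoeffding decomposition and variance-drop inequality [21].

*Proof.* The maps $\mathsf P_j(X)=\mathrm{tr}_j(\rho_jX)\otimes\mathbb I_j$ are commuting orthogonal projections for this form. Any $X$ is therefore the orthogonal sum of the components
$$X^S=\prod_{j\in S}(1-\mathsf P_j)\prod_{j\notin S}\mathsf P_j\,X,\qquad S\subseteq[2m],$$
and $X^\emptyset=\langle\mathbb I,X\rangle\mathbb I$.

Write $X(K)=\mathbb E_cX_c$ with $X_c=K_ic$. Here $i$ is uniform in $\{m+1,\dots,2m\}$, and $c$ is a uniform $t$-cycle whose largest point is $i$. Let $J_c$ be its set of $t$ points. For $|S|=v\ge1$, separating the cases $i\notin S$ and $i=\max S$ gives
$$\Pr(S\subseteq J_c)\le\Big(\frac{t-1}m\Big)^v+\frac1m\Big(\frac{t-1}m\Big)^{v-1}\le\Big(\frac tm\Big)^v.$$
The component $X_c^S$ vanishes unless $S\subseteq J_c$. Put $\alpha=t/\tau$, which lies in $[t/m,1]$. The Cauchy–Schwarz inequality yields
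$$\sum_{S\ne\emptyset}\|X(K)^S\|_\rho^2\le\mathbb E_c\sum_{S\ne\emptyset}\Big(\frac tm\Big)^{|S|}\|X_c^S\|_\rho^2\le\frac\tau m\,\mathbb E_c\sum_{S\ne\emptyset}\alpha^{|S|}\|X_c^S\|_\rho^2.\tag{A2}$$

Now fix $c$ and a nonempty set $R\subseteq J_c$. Applying $\mathsf P_j$ for $j\in J_c\setminus R$ deletes $j$ from the cycle and merges its operator, with one factor $\rho$, into that of a neighbor. After all such deletions, $X_c$ becomes a cycle on $R$ times a tensor product. The factors of this product contain one $K$ and $t-|R|$ copies of $\rho$ in total. Since $\|\cdot\|_\rho\le\|\cdot\|_\infty$,
$$\sum_{S\subseteq R}\|X_c^S\|_\rho^2=\Big\|\prod_{j\notin R}\mathsf P_j\,X_c\Big\|_\rho^2\le\mu^{2(t-|R|)}\|K\|_\infty^2.\tag{A3}$$
Once the term $S=\emptyset$ is omitted, the bound holds trivially for $R=\emptyset$ as well. Average it over a set $R$ that contains each point of $J_c$ independently with probability $\alpha$. This gives
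$$\sum_{S\ne\emptyset}\alpha^{|S|}\|X_c^S\|_\rho^2\le\nu^t\|K\|_\infty^2,\qquad\nu=\alpha+(1-\alpha)\mu^2.$$
By Eq. (3), $\nu=\mu^2[1+\alpha(\mu^{-2}-1)]\le\mu^2(1+1/t)$. Inserting this into Eq. (A2) proves the first bound.

For the second, fix $i$, take $K=\mathbb I$, and decompose using only the projections $\mathsf P_j$ with $j\ne i$. Every $S$ not containing $i$ has $\Pr(S\subseteq J_c)\le\alpha^{|S|}$. Replica $i$ is never deleted, so the analog of Eq. (A3) has right side $\mu^{2(t-1-|R|)}$ for every $R\subseteq J_c\setminus\{i\}$, including the empty set. The same averaging gives $\|Y_i^{(t)}\|_\rho^2\le\nu^{t-1}\le e\mu^{2t-2}$. ∎

### A2. Proof of Theorem 1

We drop the superscript $(t)$ and write $z_i=\mathrm{tr}(O\widehat\rho_i)$. On a single-copy input, the first and second moments of $z_i$ are the expectations of $O$ and of an operator $O^2+\Delta$. Because $\mathrm{tr}\,\widehat\rho_i=1$, replacing $O$ by $O_0$ leaves $\Delta$ unchanged. Hence
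$$\Delta\le O_0^2+\Delta\le\|O_0\|_{\rm shadow}^2\,\mathbb I.$$

The projectors of step 1 commute with $\rho^{\otimes2m}$. Summing the unnormalized post-measurement states with weights $y_i$ thus gives $Y_i\rho^{\otimes2m}$, and with weights $y_iy_j$ gives $Y_j\rho^{\otimes2m}Y_i$. It follows that $\mathbb E(y_iz_i)=o_t$ for every $O$, which is unbiasedness. It also follows that
$$\mathbb E(y_iy_jz_iz_j)=\langle O_iY_i,O_jY_j\rangle+\delta_{ij}\langle Y_i,\Delta_iY_i\rangle.$$
Summing over $i$ and $j$,
$$\mathrm{Var}(\widehat{o_t})\le\|X(O)-o_t\mathbb I\|_\rho^2+\frac{\|O_0\|_{\rm shadow}^2}{m^2}\sum_i\|Y_i\|_\rho^2.$$
Lemma 1 with $m=k/2$ gives Eq. (4). ∎

## B. Purified shadows

### B1. Quasi-purification

We use the following standard results (see, e.g., Ref. [22]).

**Fact 1.** *One has $(\mathbb C^d)^{\otimes k}=\bigoplus_\lambda\mathcal V_\lambda^d\otimes\mathcal S_\lambda$, where $\lambda$ runs over Young diagrams with $k$ boxes and at most $d$ rows. Permutations act on $\mathcal S_\lambda$ by real orthogonal matrices, and $\rho^{\otimes k}=\bigoplus_\lambda\rho_\lambda\otimes\mathbb I$. When $\lambda$ is measured, its number of rows is distributed as the length of the longest strictly decreasing subsequence of $k$ independent letters whose probabilities are the eigenvalues of $\rho$.*

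For step 1 of Algorithm 2, the following version of the construction in Ref. [15] suffices. Measure $\lambda$ and let $r$ be its number of rows. Discard $\mathcal S_\lambda$, which is maximally mixed. Prepare the maximally entangled state on $\mathcal S_\lambda\otimes\mathcal S_\lambda$ in the real basis, and any fixed state on $\mathcal V_\lambda^r$. Regard the result as a state $\omega_\lambda$ on $(\mathbb C^d\otimes\mathbb C^r)^{\otimes k}$.

The entangled vector is invariant under simultaneous permutations, so $\omega_\lambda$ lies in the symmetric subspace. Its $A$ marginal averages to $\rho^{\otimes k}$. On the symmetric subspace, a permutation $\pi$ of the $A'$ registers acts as $\pi^{-1}$ on the $A$ registers. Therefore, for any operator $X$ on the $A$ registers,
$$\mathbb E_\lambda\,\mathrm{tr}[(X\otimes\pi)\,\omega_\lambda]=\mathrm{tr}(X\pi^{-1}\rho^{\otimes k}).\tag{B1}$$

By Fact 1, a union bound and Stirling's inequality,
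$$\Pr(r\ge j)\le\binom kj\frac1{j!}\le\frac1{2\pi j}\Big(\frac{e^2k}{j^2}\Big)^j.$$
Since $e^2/16<1/2$, this implies
$$\mathbb E\,(r^2-16k)_+\le\sum_{j>4\sqrt k}(2j-1)\Pr(r\ge j)\le\frac2\pi\,2^{-4\sqrt k}\le e^{-\sqrt k}\le\mu^{2t}.\tag{B2}$$
The last step holds for $k\ge\tau$, because then $\mu^{-2}\le1+k/t^2$, and $\ln(1+x)\le\sqrt x$.

### B2. Moments of the Gaussian measurement

Wick's theorem gives $\int(xx^\dagger)^{\otimes m}\gamma(dx)=\sum_{\pi\in S_m}\pi$. So Eq. (5) is a POVM on the symmetric subspace. The next lemma is the Gaussian form of the moment formulas in Refs. [13,15].

**Lemma 2.** *Let $Z$ be Hermitian, and let $a\ne b$ label two of the $m$ copies. For every input on the symmetric subspace, the first and second moments of $\mathrm{tr}(Z\widehat\psi)$ are the expectations of*
$$Z_a\qquad\text{and}\qquad\frac{m-1}mZ_aZ_b+\frac2mZ_a^2+\frac{\mathrm{tr}(Z^2)}{m^2}\,\mathbb I.\tag{B3}$$
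*For $m=1$ the term $Z_aZ_b$ is absent.*

*Proof.* Pure product states $\psi^{\otimes m}$ span the operators on the symmetric subspace, so it suffices to check them. The outcome is then $x=\zeta|\psi\rangle+w$. Here $|\zeta|^2$ has the Gamma distribution of shape $m+1$, the phase of $\zeta$ is uniform, and $w$ is an independent standard Gaussian vector orthogonal to $\psi$.

Put $z=\mathrm{tr}(Z\psi)$ and $v=\mathrm{tr}(Z^2\psi)-z^2$. In
$$x^\dagger Zx=|\zeta|^2z+2\,\mathrm{Re}\big(\bar\zeta\,\langle\psi|Zw\big)+w^\dagger Zw,$$
the three terms are uncorrelated. Their means sum to $mz+\mathrm{tr}Z$. Their variances are $(m+1)z^2$, $2(m+1)v$ and $\mathrm{tr}(Z^2)-z^2-2v$. Thus $\mathrm{tr}(Z\widehat\psi)$ has mean $z$ and variance $(z^2+2v)/m+\mathrm{tr}(Z^2)/m^2$, as claimed. ∎

Let $F$ denote a swap, and let $M_i$ be the one-copy POVM on $A'_i$. Polarizing the case $m=1$ gives
$$\int\widehat\sigma_{(a)}\otimes M_i=F_{ai},\qquad\int\widehat\sigma_{(a)}\otimes\widehat\sigma_{(b)}\otimes M_i=F_{ab}(\mathbb I+F_{ai}+F_{bi}),\tag{B4}$$
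where $\widehat\sigma_{(a)}$ is the output matrix acting on $A'_a$. Multiplying the second identity by $F_{ab}$ and tracing out $b$, and then $a$, gives
$$\int\widehat\sigma_{(a)}^2\otimes M_i=(r+1)\mathbb I+rF_{ai},\qquad\int\mathrm{tr}(\widehat\sigma^2)\,M_i=r(r+2)\mathbb I.\tag{B5}$$

### B3. Proof of Theorem 2

In this proof, $Y_i$, $y_i$ and $X(\cdot)$ refer to the power $t-1$. Lemma 1 applies to them because Eq. (3) increases with $t$. The indices $i,j$ run over $m+1,\dots,2m$, and $a\ne b$ label two of the last $m$ replicas. Put $K=\rho O$, so that $\|K\|_\infty\le\mu\|O\|_\infty$.

Steps 2, 3 and 4 act on disjoint registers. Conditioned on the outcomes of steps 1–3, the last $m$ replicas remain in their symmetric subspace. We can therefore apply Lemma 2 to $\widehat{o_t}=\mathrm{tr}(Z\widehat\psi)$ with $Z=O\otimes\widehat G$.

We first compute the mean. By Eqs. (B3), (B4) and (B1), and the identity $\mathrm{tr}_a(K_aF_{ai})=K_i$,
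$$\mathbb E\,\widehat{o_t}=\frac1m\sum_i\mathrm{tr}(\rho^{\otimes k}O_aY_iF_{ai})=\frac1m\sum_i\mathrm{tr}(\rho^{\otimes2m}Y_iK_i)=\mathrm{tr}(K\rho^{t-1})=o_t.$$
This holds for every $O$, so the estimator is unbiased.

For the second moment, expand each of the three terms in Eq. (B3) as a sum over $i,j$ with weights $y_iy_j/m^2$. By Eqs. (B4) and (B5), averaging over step 3 produces the following operators, where the swaps act on $A'$.

| Term | Coefficient | $i\ne j$ | $i=j$ |
|---|---|---|---|
| $Z_aZ_b$ | $(m-1)/m$ | $O_aO_bF_{ai}F_{bj}$ | $O_aO_bF_{ab}(\mathbb I+F_{ai}+F_{bi})$ |
| $Z_a^2$ | $2/m$ | $O_a^2F_{ai}F_{aj}$ | $O_a^2[(r+1)\mathbb I+rF_{ai}]$ |
| $\mathrm{tr}(Z^2)$ | $1/m^2$ | $\mathrm{tr}(O^2)F_{ij}$ | $\mathrm{tr}(O^2)\,r(r+2)\mathbb I$ |

Their expectations are taken in the state conditioned on steps 1 and 2.

Let $\eta=\frac1m\sum_iy_i^2$. Then $0\le\eta\le1$, and $\mathbb E\eta\le e\mu^{2t-4}$ by Lemma 1. We bound every entry except $O_aO_bF_{ai}F_{bj}$ by its operator norm. Using $\sum_{i\ne j}|y_iy_j|\le m(m-1)\eta$ and $r\le3m$, these five entries contribute at most
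$$\eta\left[\frac3m+\frac2m\Big(1+\frac{2r}m\Big)\right]\|O\|_\infty^2+\eta\Big(1+\frac{r(r+2)}m\Big)\frac{\mathrm{tr}(O^2)}{m^2}\le\frac{17\eta}m\|O\|_\infty^2+\eta\Big(7+\frac{r^2}m\Big)\frac{\mathrm{tr}(O^2)}{m^2}.\tag{B6}$$
The variables $\eta$ and $r$ may be correlated. However, $\eta r^2\le16k\eta+(r^2-16k)_+$, so Eq. (B2) gives
$$\mathbb E\left[\eta\Big(7+\frac{r^2}m\Big)\right]\le55\,\mathbb E\eta+\mu^{2t}\le(55e+1)\mu^{2t-4}.\tag{B7}$$

The remaining entry has a coefficient independent of $r$, so Eq. (B1) evaluates it exactly. Its contribution is $\frac{m-1}m\Gamma$, where
$$\Gamma=\frac1{m^2}\sum_{i\ne j}\mathrm{tr}(\rho^{\otimes k}O_aO_bY_iY_jF_{ai}F_{bj})=\frac1{m^2}\sum_{i\ne j}\langle K_i^\dagger Y_i,K_jY_j\rangle.$$
For the second equality, we traced out $a,b$ and used that the operators $Y_i$ commute with each other and with $\rho^{\otimes2m}$.

Including the terms $i=j$ turns this sum into $\langle X(K^\dagger),X(K)\rangle$ and changes it by at most $\|O\|_\infty^2\mathbb E\eta/m$. Both $X(K^\dagger)$ and $X(K)$ have mean $o_t$. The Cauchy–Schwarz inequality and Lemma 1 then give
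$$|\Gamma|\le o_t^2+\frac{e\tau}m\mu^{2t}\|O\|_\infty^2+\frac{\mathbb E\eta}m\|O\|_\infty^2.\tag{B8}$$
Combining Eqs. (B6)–(B8) and subtracting $o_t^2$,
$$\mathrm{Var}(\widehat{o_t})\le\frac{e\tau\mu^{2t}+18e\mu^{2t-4}}m\|O\|_\infty^2+\frac{(55e+1)\mu^{2t-4}}{m^2}\mathrm{tr}(O^2).$$
With $m=k/3$, this implies Eq. (6). ∎

## C. Optimality of the variance

*Proof of Proposition 1.* Split $\mathbb C^d$ into two halves of dimension $h=d/2$. Consider the states $\rho=p\psi\oplus(1-p)\mathbb I/h$ with $\psi$ pure. They satisfy $\|\rho\|_\infty\le\mu$ whenever $p\le\mu$.

First fix $\psi$ and take $O=\psi$, so that $o_t=p^t$. The input can be prepared from $k$ Bernoulli($p$) bits. Conditioning the estimator on their sum cannot increase its variance. The result is the unique symmetric unbiased estimator of $p^t$, namely the average of all products of $t$ distinct bits. Expanding it in centered bits gives
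$$\mathrm{Var}(\widehat{o_t})\ge p^{2t}\sum_{j=1}^t\binom tj^2\binom kj^{-1}(p^{-1}-1)^j.$$
For $k=t$, the right side equals $p^t-p^{2t}$. In general, keep only $j=1$ and set $p=\mu(1-1/t)$. Since $(1-1/t)^{2t}\ge1/16$,
$$\mathrm{Var}(\widehat{o_t})\ge\frac{\mu^{2t}}{16k}\left[t+t^2(\mu^{-1}-1)\right]\ge\frac{\mu^{2t+1}\tau}{32k}.$$

Next fix $p=\mu$ and draw $\psi$ from the Haar measure. The input can be prepared from $\psi^{\otimes k}$, so the protocol defines a measurement on $\psi^{\otimes k}$. Let $R$ be the traceless part of the first block of $\mu^{-t}\widehat{\rho^t}$. It is unbiased for $\psi-\mathbb I/h$.

Suppose the POVM element of an outcome is proportional to a state on the symmetric subspace with one-copy marginal $\xi$. The posterior mean of $\psi$ is then $(\mathbb I+k\xi)/(h+k)$. Therefore
$$1-\frac1h=\mathbb E\,\mathrm{tr}(R\psi)=\frac k{h+k}\,\mathbb E\,\mathrm{tr}\Big[R\Big(\xi-\frac{\mathbb I}h\Big)\Big]\le\frac k{h+k}\sqrt{\Big(1-\frac1h\Big)\mathbb E\,\mathrm{tr}R^2}.$$
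It follows that
$$\mathbb E\,\mathrm{tr}R^2-\Big(1-\frac1h\Big)\ge\frac{(h-1)(h+2k)}{k^2}\ge\frac{h^2-1}{k^2}.$$
The left side equals $h^{-1}\mathbb E_\psi\sum_O\mathrm{Var}[\mathrm{tr}(OR)\mid\psi]$, where $O$ runs over the $h^2-1$ nontrivial Pauli operators on the first half. Some pair $\psi,O$ thus has $\mathrm{Var}[\mathrm{tr}(OR)\mid\psi]\ge h/k^2$. Multiplying by $\mu^{2t}$ gives the second inequality. ∎

## D. Sample complexity in the applications

### D1. Proof of Proposition 2

With $\mu=1$, one snapshot on $k$ replicas has variance $V=\mathcal O(t/k+B/k^2)$. By Chebyshev's inequality, the mean of $\lceil4V/\epsilon^2\rceil$ snapshots has error at most $\epsilon$ with probability $3/4$. This uses $\mathcal O(k+t/\epsilon^2+B/(k\epsilon^2))$ copies. Take $k=3\max\{t,\lceil\sqrt B/\epsilon\rceil\}$, or the largest available multiple of three if that is smaller. The median of $\mathcal O(L)$ repetitions gives both upper bounds.

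For the lower bound $t/\epsilon^2$, take $O=|0\rangle\langle0|$ and the states $\mathrm{diag}(1-x/t,x/t)$ with $x=1/4$ and $x=1/4+5\epsilon$. The derivative of $(1-x/t)^t$ has magnitude at least $1/2$ for $x\le1/2$, so the two values of $o_t$ differ by more than $2\epsilon$. The states commute and have relative entropy $\mathcal O(\epsilon^2/t)$. Pinsker's inequality gives the bound.

For the lower bound $\sqrt B/\epsilon$, put $D=\lfloor B/(16\epsilon^2)\rfloor$. Let $O$ be $4\epsilon$ times the projector onto a Haar-random $D$-dimensional subspace $\mathcal W$. The input is a pure state $\psi$, drawn uniformly either from $\mathcal W$ or from the whole space independently of $\mathcal W$. In the first case $o_t=4\epsilon$. In the second, $o_t<2\epsilon$ except with probability at most $2D/d\le1/16$. For a successful protocol on $N$ copies, the two joint laws of $\mathcal W$ and the classical record must therefore have total variation distance above $1/4$.

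Realize $\mathcal W$ as the range of a standard complex Gaussian $d\times D$ matrix $W$. Put $g=Wz$ and $g'=Wz'$, with independent uniform unit vectors $z,z'\in\mathbb C^D$. By unitary invariance, $\|g\|$ is independent of $(\mathcal W,g/\|g\|)$, and this pair has the law of the first case.

Fix a record whose POVM element on the symmetric subspace is proportional to a state $\phi$. Since $\mathbb E\|g\|^{2N}=N!\binom{d+N-1}N$, the likelihood ratio of the two cases is
$$\Lambda=\frac1{N!}\,\mathbb E\left[\mathrm{tr}\big(\phi\,(gg^\dagger)^{\otimes N}\big)\,\middle|\,\mathcal W\right].$$
Put $u=|z^\dagger z'|^2$. For fixed $z,z'$, Wick's theorem writes $\mathbb E_W[(gg^\dagger)^{\otimes N}\otimes(g'g'^\dagger)^{\otimes N}]$ as a sum over permutations. The $\binom Nj^2(N!)^2$ permutations that move $j$ points from the first half to the second have weight $u^j$. Jensen's inequality and $\mathbb Eu^j\le j!/D^j$ give
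$$\mathbb E_{\mathcal W}\Lambda^2\le\sum_j\binom Nj^2\mathbb Eu^j\le e^{N^2/D}.$$
The total variation distance is thus at most $\frac12(e^{N^2/D}-1)^{1/2}$. This forces $N=\Omega(\sqrt D)=\Omega(\sqrt B/\epsilon)$. ∎

### D2. Proof of Proposition 3

Take $\mu=\|\rho\|_\infty$. Then $P_t\ge\mu^t$ and $\tau\le t^2/p^2$. Theorems 1 and 2 bound $\mathrm{Var}(\widehat{o_t})/P_t^2$ by
$$\frac{2e\,(t^2+\|O_0\|_{\rm shadow}^2)}{p^2k}\qquad\text{and}\qquad\frac{9t^2p^{-2}+150p^{-4}}k+\frac{1400B}{p^4k^2},$$
respectively. The first bound with $O=\mathbb I$ also covers $P_t$.

For Algorithm 1, average snapshots with $k=2\lceil t^2/p^2\rceil$. For Algorithm 2, take $k$ large enough that the second bound is at most $\epsilon^2/64$. Chebyshev's inequality and medians then estimate every $o_t$, and $P_t$, to within $\epsilon P_t/4$ at the costs (9) and (10). Because $|o_t|\le P_t$, each ratio has error at most $(\epsilon/2)/(3/4)<\epsilon$.

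For optimality, pure states require $\Omega(\sqrt B/\epsilon)$ copies by Sec. D1. Next take $O=|0\rangle\langle0|$ and the states $\frac12\mathrm{diag}(1\pm x,1\mp x)$ with $x=3\epsilon/t$. Both have top eigenvalue at least $1/2$. Their ratios $o_t/P_t$ differ by $\tanh(t\,\mathrm{artanh}\,x)\ge\tanh(3\epsilon)>2\epsilon$, and their relative entropy is $\mathcal O(\epsilon^2/t^2)$. Hence $\Omega(t^2/\epsilon^2)$ copies are also necessary. ∎
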